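\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TVD}{\mathrm{TVD}}
\newcommand{\Unif}{\mathrm{U}}

\title{Pseudorandomness of the Sticky Random Walk by Merging Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof that the sticky random walk fools symmetric functions. The walk starts at a uniform symbol from an alphabet of size $p$. At each step it repeats its symbol with probability $\lambda$, its second eigenvalue, and otherwise draws a fresh uniform symbol. In this parameterization, the main theorem of Anand and Umans \cite{AU23} states that for $\lambda\le 0.27$ the number of zeros is within total variation distance (TVD) $O(\lambda)$ of a binomial, uniformly in $p$ and in the length of the walk. We prove the bound $\lambda$ in that range, and the bound $2\lambda$ for all $\lambda\in[0,1]$. The proof conditions on the number of fresh symbols and changes that number by one at a time. Its only analytic tool is a single application of Cauchy--Schwarz. The same argument bounds the TVD of the entire vector of symbol counts by $\lambda\sqrt{2p}$. For worst-case walk length, each bound is optimal up to an absolute constant whenever it is below $1$.
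\end{abstract}

\section{Introduction}\label{sec:intro}

Random walks on expander graphs are a standard substitute for independent samples, and it is natural to ask which tests can detect the substitution. Guruswami and Kumar \cite{GK21} studied this question for the sticky random walk, the symmetric two-state chain with second eigenvalue $\lambda$. Using Krawtchouk functions, they showed that its Hamming weight is $O(\lambda)$-close to binomial. Fourier-analytic arguments then extended such bounds to general expanders \cite{CPT21,CMP22,GV22}. For an alphabet of size $p$ with equally frequent labels, \cite{GV22} bounds the error against all symmetric tests by $\lambda p^{O(p)}$. For two labels it gives the following, which we quote in the form of \cite[Corollary 3]{Gol23}.

\medskip
\noindent\emph{Fooling the Hamming weight (Golowich and Vadhan).} Mark an $\alpha$-fraction of the vertices of a regular $\lambda$-spectral expander, where $\lambda\le 1/100$. If $W$ counts the visits to marked vertices in a stationary walk of length $n$, then
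\[\TVD(W,\mathrm{Bin}(n,\alpha))\le 2000\lambda .\]

Anand and Umans \cite{AU23} consider a sticky walk $S(n,p,\lambda)$ on $p$ symbols. Their main theorem (Theorem 5.3) compares its number of zeros with that of a uniform string, and asserts a distance of $O(\lambda)$ for $\lambda\le0.27$, with a constant independent of $n$ and $p$. Their argument is a Krawtchouk expansion. Throughout, $\lambda$ denotes the second eigenvalue, as it does in their calculations. Their Definition 6 scales the parameter differently, and Section~\ref{sec:reductions} gives the sharp bound in that scale too. The theorem also follows from the result quoted above by marking one vertex, since an $O(\lambda)$ bound is trivial for $\lambda>1/100$. That route replaces the steps of the walk by independent steps one at a time, and needs a Fourier-analytic estimate for each replacement.

Probabilists have studied the same count under the name of the Markov binomial distribution. \v{C}ekanavi\v{c}ius and Roos \cite{CR07} estimate its distance from a binomial, and Xia and Zhang \cite{XZ09} approximate it by Stein's method. De Bernardini, Gallesco and Popov \cite{BGP18} use soft local times to couple the full vector of counts with that of an independent sequence. For the sticky walk, their $O(\cdot)$ bound needs $(p-1)\lambda\le1/2$.

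In this paper, we prove the theorem of \cite{AU23} from first principles. Theorem~\ref{thm:main} shows that, for all $n\geq 1$, $p\ge2$ and $0\le\lambda<1$,
\[\TVD\big([\Sigma(S(n,p,\lambda))]_0,[\Sigma(\Unif_p^n)]_0\big)\le\frac{\lambda}{\sqrt2\,(1-\lambda)},\]
where $[\Sigma(\cdot)]_0$ counts zeros and $\Unif_p^n$ is a uniform string. The walk is a sequence of constant blocks with independent labels. If we condition only on the \emph{number} $r$ of blocks, their lengths are exchangeable, so a symmetric test of the string becomes a symmetric test of $r$ independent labels. Passing from $r$ blocks to $r-1$ amounts to overwriting one label by another, which a symmetric test detects with advantage $O(1/r)$ on a two-letter alphabet. About $\lambda n$ such steps lead from the independent string to the walk. Theorem~\ref{thm:general} carries this out for any alphabet, and Appendix~\ref{app:lower} gives matching lower bounds.

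Several ingredients are known. The block description of the walk is standard; see \cite{BGP18} and \cite[Lemma C.1]{Pem26}. The use of a hybrid argument follows \cite{GV22}, although our hybrids are different. The fact that a duplicated sample is hard to detect underlies the sample amplification of Axelrod, Garg, Sharan and Valiant \cite{AGSV20}. Our Lemma~\ref{lem:duplicate} appears in that setting, with the same computation, in Feldman, Kale, Majid and Talwar \cite[Lemma 3.4]{FKMT26}; we include its proof. On two letters it is the Parseval bound for a Fourier coefficient of a symmetric function, an idea used in \cite{CPT21}. What we add is the choice of hybrids, which reduces the whole theorem to that computation (Lemma~\ref{lem:merge}).

\section{Preliminaries: Notation and Conventions}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\ZZ_p=\{0,\dots,p-1\}$, and assume that $n\ge1$ and $p\ge2$. For a string $x$, the vector $\Sigma(x)$ records how often each symbol occurs, and $[\Sigma(x)]_0$ is its entry for the symbol $0$. A function of $x$ is \emph{symmetric} if it is unchanged by permuting coordinates, that is, if it depends only on $\Sigma(x)$. We use the same notation for a distribution and for a sample from it.

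Throughout, $\pi$ is a probability distribution with full support on an alphabet $A$ of finite size $d\ge2$, and
\[c=\sqrt{(d-1)/2}.\]
The law of $n$ independent samples from $\pi$ is $\pi^n$, and the uniform law on $\ZZ_p^n$ is $\Unif_p^n$.

\begin{definition}[Total variation distance]
For random variables $X,X'$ in a finite set, $\TVD(X,X')$ is the maximum of $|\EE f(X)-\EE f(X')|$ over functions $f$ with values in $[0,1]$. In particular, for random strings, $\TVD(\Sigma(X),\Sigma(X'))$ is the same maximum taken over symmetric $f$.
\end{definition}

\begin{definition}[Sticky random walk]\label{def:walk}
For $\lambda\in[0,1]$, a string $s\sim S(n,\pi,\lambda)$ in $A^n$ begins with $s_1\sim\pi$. Independently at each step, $s_{i+1}$ is a copy of $s_i$ with probability $\lambda$, and is otherwise a fresh sample from $\pi$ (which may happen to equal $s_i$). When $\pi$ is uniform on $\ZZ_p$, we write $S(n,p,\lambda)$.
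\end{definition}

\section{A Block Decomposition of the Sticky Random Walk}\label{sec:blocks}

This section writes the walk as a mixture of distributions that do not depend on $\lambda$.

\begin{definition}[The $r$-block distribution]
For $r\in[n]$, choose a uniformly random set of $r-1$ \emph{cuts} among the $n-1$ gaps between consecutive positions. The cuts divide $[n]$ into $r$ \emph{blocks}, of lengths $L_1,\dots,L_r$ from left to right. Independently draw labels $Y\sim\pi^r$, and fill the $i$th block with $Y_i$. We call the law of the resulting string $B_r$.
\end{definition}

Note that $B_n=\pi^n$. Sets of $r-1$ cuts correspond bijectively to $r$-tuples of positive integers with sum $n$. So $(L_1,\dots,L_r)$ is uniform over these tuples, and is therefore \emph{exchangeable}: permuting its entries preserves its law.

\begin{lemma}[The walk as a mixture]\label{lem:mixture}
For $0\le\lambda<1$, the walk $S(n,\pi,\lambda)$ is the mixture $B_R$ for a random $R\in[n]$ with $\EE[n/R]\le 1/(1-\lambda)$.
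\end{lemma}
\begin{proof}
Cut the walk just before each fresh sample, and let $R$ be the number of blocks. Each gap is cut independently with probability $1-\lambda$, so sets of cuts of the same size are equally likely. Thus, given $R=r$, the walk has law $B_r$. Exchangeability gives $\EE[L_1\mid R]=n/R$, and hence
\[\EE[n/R]=\EE[L_1]=\sum_{k=0}^{n-1}\Pr[L_1>k]=\sum_{k=0}^{n-1}\lambda^k\le\frac1{1-\lambda}.\qedhere\]
\end{proof}

It remains to compare $B_r$ with $B_n$, which we do one block at a time.

\section{Expectation of a Symmetric Function When Two Blocks Merge}\label{sec:merge}

For $y\in A^r$ and $i<j$, let $y^{i\to j}$ denote $y$ with its $j$th entry overwritten by $y_i$.

\begin{lemma}[Duplicating a label; cf.\ \cite{FKMT26}]\label{lem:duplicate}
Let $g:A^r\to[0,1]$ be symmetric and let $Y\sim\pi^r$. For $1\le i<j\le r$,
\[|\EE g(Y^{i\to j})-\EE g(Y)|\le\frac{c}{r-1}.\]
\end{lemma}
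\begin{proof}
The density of $Y^{i\to j}$ with respect to $\pi^r$ is $\mathbf 1[y_i=y_j]/\pi(y_i)$. So the difference to be bounded is
\[\delta=\EE[g(Y)K_{ij}],\qquad\text{where }K_{ij}=\frac{\mathbf 1[Y_i=Y_j]}{\pi(Y_i)}-1.\]
Since $g$ is symmetric, $\delta$ is the same for all $M=\binom r2$ pairs $i<j$. Averaging $K_{ij}$ over either one of $Y_i,Y_j$ gives $0$. Of two distinct pairs, each has an index that the other lacks, so the $K_{ij}$ are orthogonal with mean zero. Also $\EE[K_{ij}^2]=\sum_{a\in A}\pi(a)^2/\pi(a)^2-1=d-1$. By Cauchy--Schwarz,
\[|\delta|=\bigg|\EE\bigg[\Big(g(Y)-\frac12\Big)\cdot\frac1M\sum_{i<j}K_{ij}\bigg]\bigg|\le\frac12\sqrt{\frac{d-1}{M}}=\frac{c}{\sqrt{r(r-1)}}\le\frac{c}{r-1}.\qedhere\]
\end{proof}

\begin{lemma}[Merging two blocks]\label{lem:merge}
Let $f:A^n\to[0,1]$ be symmetric. For $2\le r\le n$,
\[|\EE f(B_{r-1})-\EE f(B_r)|\le\frac{c}{r-1}.\]
\end{lemma}
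\begin{proof}
Average $f$ over the block lengths of $B_r$, keeping the labels fixed:
\[g(y)=\EE_L\, f(\underbrace{y_1,\dots,y_1}_{L_1},\ \dots,\ \underbrace{y_r,\dots,y_r}_{L_r}),\qquad y\in A^r.\]
Then $\EE f(B_r)=\EE g(Y)$. Moreover $g$ is symmetric, because $f$ is symmetric and $L$ is exchangeable.

Now pick $i\in[r-1]$ uniformly and independently, delete the $i$th cut, and give the merged block the label $Y_i$. The remaining cuts form a uniform set of size $r-2$. Given $i$ and the cuts, the remaining labels are independent samples from $\pi$. The new string therefore has law $B_{r-1}$, so
\[\EE f(B_{r-1})=\frac1{r-1}\sum_{i=1}^{r-1}\EE g(Y^{i\to i+1}).\]
Apply Lemma~\ref{lem:duplicate} to each term.
\end{proof}

\section{Upper Bounds for the Total Variation Distance}\label{sec:upper}

\begin{theorem}\label{thm:general}
For $0\le\lambda<1$ and any distribution $\pi$ on $d$ symbols,
\[\TVD\big(\Sigma(S(n,\pi,\lambda)),\Sigma(\pi^n)\big)\le\sqrt{\frac{d-1}{2}}\cdot\frac{\lambda}{1-\lambda}.\]
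For every $\lambda\in[0,1]$, this distance is at most $\lambda\sqrt{2d}$.
\end{theorem}
\begin{proof}
Let $f:A^n\to[0,1]$ be symmetric. There are $n-r$ merges between $B_n=\pi^n$ and $B_r$, and by Lemma~\ref{lem:merge} each changes the expectation of $f$ by at most $c/r$. Averaging over $r$ with Lemma~\ref{lem:mixture},
\[|\EE f(S(n,\pi,\lambda))-\EE f(\pi^n)|\le c\,\EE\Big[\frac{n-R}{R}\Big]\le\frac{c\lambda}{1-\lambda}.\]
If $\lambda\le1/2$, this is at most $\lambda\sqrt{2d}$. If $\lambda>1/2$, then $\lambda\sqrt{2d}>1$ and the second bound is trivial.
\end{proof}

The bound does not depend on the weights of $\pi$, so the theorem of \cite{AU23} is the case $d=2$.

\begin{theorem}\label{thm:main}
For all $n\ge1$, $p\ge2$ and $0\le\lambda<1$,
\[\TVD\big([\Sigma(S(n,p,\lambda))]_0,[\Sigma(\Unif_p^n)]_0\big)\le\frac{\lambda}{\sqrt2\,(1-\lambda)}.\]
This distance is at most $\lambda$ for $0\le\lambda\le0.27$, and at most $2\lambda$ for every $\lambda\in[0,1]$.
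\end{theorem}
\begin{proof}
Replace every nonzero symbol by $1$, and let $\pi=(1/p,\,1-1/p)$ on $\{0,1\}$. Copies remain copies, and fresh uniform samples become fresh samples from $\pi$. Thus $S(n,p,\lambda)$ becomes $S(n,\pi,\lambda)$ and $\Unif_p^n$ becomes $\pi^n$, while the number of zeros is unchanged. Apply Theorem~\ref{thm:general} with $d=2$, and note that $0.73\sqrt2>1$.
\end{proof}

\section{Proof Strengths and Limitations}\label{sec:strengths}

The proof needs no orthogonal polynomials, characteristic functions, tail bounds or estimates of binomial coefficients. It covers every $\lambda\in[0,1]$, so the threshold $0.27$ discussed in \cite[Section 6]{AU23} plays no role. With $d=p$, Theorem~\ref{thm:general} also shows that $S(n,p,\lambda)$ fools \emph{every} symmetric test on $\ZZ_p^n$ with error $\lambda\sqrt{2p}$, where the general bound of \cite{GV22} gives $\lambda p^{O(p)}$. By Appendix~\ref{app:lower}, the worst-case distance over $n$ is $\Theta(\lambda)$ for the number of zeros and $\Theta(\min\{1,\lambda\sqrt p\})$ for the vector of counts.

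It matters that Cauchy--Schwarz is applied to one merge at a time. The argument in \cite{AU23} applies it to the whole walk, and so passes through the $\chi^2$-divergence of the number of zeros from the binomial. The all-zero string has probability at least $\lambda^{n-1}/p$ under the walk and $p^{-n}$ under $\Unif_p^n$, so this divergence is at least $(\lambda^2p)^{n-1}/p-1$. It is unbounded in $n$ when $\lambda^2p>1$, for example when $\lambda=1/4$ and $p=17$. That route therefore cannot give a bound that is uniform in $p$.

Our argument does rely on the blocks being constant. It does not settle the dependence on the alphabet size for general expanders, which is the question raised in \cite{GV22}.

\section{Reduction Between the Two Parameterizations}\label{sec:reductions}

Section 4 of \cite{AU23} computes with increments that are $0$ with probability $\lambda$ and uniform on $\ZZ_p$ otherwise, which is our Definition~\ref{def:walk}. Definition 6 of \cite{AU23} uses the same letter for another parameter, which we call $\mu$: the walk stays put with probability $1/p+(p-1)\mu$ and moves to each other symbol with probability $1/p-\mu$.

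\begin{theorem}\label{thm:scale}
Let $0\le\mu\le1/p$. For the walk with parameter $\mu$, the number of zeros is within TVD $2p\mu$ of $\mathrm{Bin}(n,1/p)$ for every $n$. When $n=p$, the distance is at least $p\mu/4$.
\end{theorem}
\begin{proof}
The walk $S(n,p,p\mu)$ moves to each other symbol with probability $(1-p\mu)/p=1/p-\mu$, so it is the walk in question. Apply Theorem~\ref{thm:main} and Claim~\ref{claim:zeros} with $\lambda=p\mu$.
\end{proof}

In this scale the distance is thus $O(\mu)$ for each fixed $p$, and no bound $O(\mu)$ holds uniformly in $p$. The uniformity asserted in \cite{AU23} must be read in terms of the second eigenvalue, as in Theorem~\ref{thm:main}.

\appendix
\section{Appendix: Matching Lower Bounds}\label{app:lower}

The upper bounds do not use this appendix. Lower bounds of order $\lambda$ for two labels appear in \cite{GK21,CMP22,GV22}. The examples below track the dependence on $p$, and hold for all $p\ge2$ and $\lambda\in[0,1]$.

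\begin{claim}\label{claim:zeros}
For $n=p$, we have $\TVD([\Sigma(S(n,p,\lambda))]_0,[\Sigma(\Unif_p^n)]_0)\ge\lambda/4$.
\end{claim}
\begin{proof}
Let $u=1-1/p$. A uniform string has no zeros with probability $u^p\ge1/4$. The walk has no zeros with probability
\[u\Big(u+\frac\lambda p\Big)^{p-1}\ge u^p+(p-1)\frac\lambda p\,u^{p-1}=(1+\lambda)u^p.\qedhere\]
\end{proof}

\begin{claim}\label{claim:counts}
For $n=\lfloor\sqrt p\rfloor+1$, we have $\TVD(\Sigma(S(n,p,\lambda)),\Sigma(\Unif_p^n))\ge\frac1{16}\min\{1,\lambda\sqrt p\}$.
\end{claim}
\begin{proof}
Let $m=n-1$, so that $m^2\le p$ and $\sqrt p/2\le m\le p/2$. Consider the symmetric event that all $n$ symbols are distinct. By a union bound, its probability under $\Unif_p^n$ is at least $1-m(m+1)/(2p)\ge1/4$. Each string in the event has probability $(1-\lambda)^mp^{-n}$ under the walk. The distance is therefore at least
\[\tfrac14\big(1-(1-\lambda)^m\big)\ge\tfrac14\big(1-e^{-\lambda m}\big)\ge\tfrac18\min\{1,\lambda m\}\ge\tfrac1{16}\min\{1,\lambda\sqrt p\}.\qedhere\]
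\end{proof}

\end{document}
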